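# Value Recovery in Quasimetric Reinforcement Learning via Direct Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasimetric Reinforcement Learning (QRL; Wang et al., 2023) estimates optimal goal-reaching values by maximizing a quasimetric under local cost constraints. Its main theorem says that this works, up to a known scale and with high probability, under function approximation and relaxed constraints. This paper proves the theorem in a few lines by comparing the optimizer directly with the approximant given in the hypothesis. The original proof's lemma and auxiliary decision process are not needed, and exact recovery is the case of zero slack. The published statement omits a normalization of costs that its proof uses, and is false without it. Our argument extends to all nonnegative costs and determines exactly when the published conclusion holds.

## 1 Introduction

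In a deterministic environment, the optimal cost $D(s,g)$ of reaching a goal $g$ from a state $s$ is a shortest-path distance. It is therefore the largest quasimetric that overestimates no single transition. QRL (Wang et al., 2023) turns this fact into a learning method: maximize the average distance, subject to one constraint per transition.

In practice, models only approximate $D$, and each constraint is given a slack $\epsilon$. The Function Approximation theorem of Wang et al. covers this case. It says that the learned distance is close to $(1+\epsilon)D$ on most pairs. Much of its proof goes into a lemma that produces a feasible model lying *above* $D$ everywhere. The lemma builds a second Markov decision process (MDP), compares shortest paths in the two MDPs, and approximates the value function of the second.

However, no model above $D$ is needed. The hypothesis already supplies a model *near* $D$. That model is feasible, and its shortfall is of the same order as the error the theorem allows. Using it removes the lemma and leaves only the triangle inequality and Markov's inequality.

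This paper contributes the following:

- A single short proof of both QRL recovery theorems, with no lemma, no auxiliary MDP and no topology (Section 3.1 and Appendix B.1).
- A comparison with the original, including a counterexample to the statement without its implicit cost normalization (Section 3.2).
- A guarantee for arbitrary nonnegative costs, which gives the published conclusion in every environment where it is valid (Section 3.3).

## 2 Optimal Values are Shortest-Path Costs

This section fixes the setting, which is that of Wang et al. (2023).

### 2.1 Deterministic Goal Reaching

Consider a deterministic, undiscounted MDP on a state space $\mathcal S$. Each transition $s\to s'$ has a cost $c(s,s')=-R(s,s')\ge 0$. We discard self-transitions, since they affect neither optimal values nor the constraints below.

A *path* $\gamma$ is a finite, possibly empty, sequence of consecutive transitions. Write $c(\gamma)$ for its total cost and $|\gamma|$ for its number of steps. The negated optimal value is

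$$D(s,g)\triangleq -V^*(s;g)=\inf_{\gamma\text{ from }s\text{ to }g}c(\gamma).$$

Probabilities and expectations are over $s\sim p_{\mathsf{state}}$ and $g\sim p_{\mathsf{goal}}$, and functions of $(s,g)$ are assumed measurable throughout. We assume that $D$ is finite and $\mathbb E[D]<\infty$. This holds under the original assumptions that $\mathcal S$ is compact and $V^*$ is continuous.

### 2.2 Quasimetric Models and the QRL Objective

**Quasimetrics.** The set $\mathfrak{Qmet}(\mathcal S)$ consists of the functions $d:\mathcal S\times\mathcal S\to[0,\infty)$ with $d(x,x)=0$ and $d(x,z)\le d(x,y)+d(y,z)$ for all $x,y,z$. It contains $D$, because the empty path is free and paths can be concatenated.

**The objective.** Given a model family $\mathcal F\subseteq\mathfrak{Qmet}(\mathcal S)$ and a slack $\epsilon\ge0$, QRL solves

$$\max_{d\in\mathcal F}\ \mathbb E[d]\qquad\text{subject to } d(s,s')\le c(s,s')+\epsilon\ \text{ for every transition } s\to s'. \tag{1}$$

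The constraint is the same as $\mathtt{relu}(d(s,s')+R(s,s'))\le\epsilon$. We call a model that satisfies it *feasible*.

**The approximation hypothesis.** Wang et al. solve (1) over a universal approximator of accuracy $\epsilon/2$. Their formal statement spells this out as

$$\text{some } f\in\mathcal F \text{ satisfies } |f(s,g)-D(s,g)|\le\epsilon/2\ \text{ for all } s,g. \tag{2}$$

We assume nothing else about $\mathcal F$.

## 3 Recovery by Direct Comparison

### 3.1 The Given Approximant is a Good Enough Competitor

Suppose each transition costs at least $1$, as in the usual reward of $-1$ per step. A solution $d^*$ of (1) is then held from two sides.

- **From above, at every pair.** The slack stretches each transition, and hence each path, by a factor of at most $1+\epsilon$. So $(1+\epsilon)D$ is a ceiling for $d^*$.
- **From below, on average.** The model $f$ in (2) is feasible, so $d^*$ scores at least as well as $f$. The score of $f$ is at least $(1-\epsilon/2)\,\mathbb E[D]$.

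A function that stays under a ceiling, and nearly reaches it on average, is near the ceiling with high probability.

#### 3.1.1 Theoretical Guarantees

The two theorems below are the recovery guarantees of Wang et al. (2023). Appendix B.1 proves them together.

**Theorem 1 (Exact Recovery).** *Let the costs be arbitrary and nonnegative. If $\epsilon=0$ and $\mathcal F=\mathfrak{Qmet}(\mathcal S)$, then every solution $d^*$ of (1) equals $-V^*$ almost surely.*

**Theorem 2 (Function Approximation).** *Suppose every transition costs at least $1$ and (2) holds. Then every solution $d^*$ of (1) satisfies, for all $\delta>0$,*

$$\mathbb P\Big[d^*(s,g)+(1+\epsilon)V^*(s;g)\in[-\delta,0]\Big]\ \ge\ 1-\frac{3\epsilon}{2\delta}\,\big(-\mathbb E[V^*]\big). \tag{3}$$

This is the general, formal version from their Appendix B.3. Setting $\delta=\sqrt\epsilon$ gives the version in their main text.

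### 3.2 Analyses and Comparisons with the Original Theorem

**The statement.** Theorem 2 drops compactness and continuity, and makes two corrections to the printed statement.

First, the printed event has absolute-value bars around $d^*+(1+\epsilon)V^*$ while requiring membership in $[-\delta,0]$. This is a misprint. The original proof concerns the signed quantity, as in (3).

Second, the printed statement allows all bounded nonnegative costs. Its proof, however, begins by deducing $d^*\le(1+\epsilon)D$ from the constraints. That step uses $c+\epsilon\le(1+\epsilon)c$, which for $\epsilon>0$ means $c\ge1$. The next example shows that this condition cannot simply be omitted.

**A chain with cheap steps.** Take states $0,\dots,n$, with transitions of cost $t\in[0,1)$ in both directions between neighbors. Let $(s,g)=(0,n)$, $\epsilon>0$ and $\mathcal F=\mathfrak{Qmet}(\mathcal S)$. All the printed hypotheses hold. The quasimetric $(t+\epsilon)|i-j|$ is feasible, and the triangle inequality permits nothing larger. Every solution therefore has

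$$d^*(0,n)-(1+\epsilon)D(0,n)=n\epsilon(1-t)>0.$$

The event in (3) thus has probability zero for every $\delta$. Asking only for an absolute error of at most $\delta$ does not help: for $t=1/n$ we have $\mathbb E[D]=1$, while the error $(n-1)\epsilon$ is unbounded in $n$.

**The proof.** The ceiling and the final averaging step are those of Wang et al. The difference lies between them. To obtain a competitor, the original proof

1. defines a second MDP with costs $c+\epsilon/2$;
2. bounds its shortest-path costs below by those of the first MDP;
3. applies universal approximation to the new value function;
4. shows by cases that the resulting model dominates $D$;
5. transfers that model's feasibility back to the first MDP.

Our proof has no counterpart to steps 1–3. In place of steps 4 and 5, it reads two inequalities off (2).

It also asks less of the models. Step 3 approximates a target other than $D$, so it uses more than (2). That extra assumption buys the constant $1$ in place of $3/2$, a difference hidden by the $\mathcal O(\cdot)$ in the published statement. Appendix A shows that $3/2$ is optimal under (2), and that our proof also gives $1$ when other targets can be approximated.

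### 3.3 From Normalized Costs to Arbitrary Costs

The chain shows that slack accumulates with the number of steps. For general costs, the right ceiling is therefore

$$D_\epsilon(s,g)\triangleq\inf_{\gamma\text{ from }s\text{ to }g}\big(c(\gamma)+\epsilon|\gamma|\big),$$

or any convenient upper bound on it. No model is required to approximate $D_\epsilon$, and the competitor is still $f$.

**Theorem 3 (Function Approximation; Arbitrary Costs).** *Let the costs be nonnegative and suppose (2) holds. Let $U$ be integrable, with $U\ge D_\epsilon$ almost surely. Then every solution $d^*$ of (1) satisfies $d^*\le U$ almost surely and $\mathbb E[U-d^*]\le\frac32\,\mathbb E[U-D]$. Hence, for all $\delta>0$,*

$$\mathbb P\big[d^*-U\in[-\delta,0]\big]\ \ge\ 1-\frac{3}{2\delta}\,\mathbb E[U-D].$$

Two choices of $U$ are immediate.

- **Costs at least $m>0$.** Here $|\gamma|\le c(\gamma)/m$, so $U=(1+\epsilon/m)D$ works. QRL recovers $D$ up to the scale $1+\epsilon/m$, with failure probability at most $3\epsilon\,\mathbb E[D]/(2m\delta)$.
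- **Arbitrarily small or zero costs.** If each pair has an optimal path of at most $N(s,g)$ steps and $\mathbb E[N]<\infty$, then $U=D+\epsilon N$ works. The failure probability is at most $3\epsilon\,\mathbb E[N]/(2\delta)$.

Theorem 3 also covers every environment in which the published guarantee is true.

**Corollary 4 (Range of Validity).** *Fix an MDP with nonnegative costs, the sampling distributions, and $\epsilon>0$. Then (3) holds for all families satisfying (2), all solutions and all $\delta>0$ if and only if $D_\epsilon\le(1+\epsilon)D$ almost surely. If this condition fails, then (3) fails for $\mathcal F=\mathfrak{Qmet}(\mathcal S)$, whatever constant replaces $3/2$.*

## 4 Related Work

**Recovery Guarantees for QRL.** The objective, Theorems 1 and 2, and the plan of combining a ceiling with an average are due to Wang et al. (2023). At $\epsilon=0$ our argument is theirs. A commented-out passage in their arXiv source tries a shorter route to their lemma, by approximating $(1+\epsilon/2)D$. It too introduces a second target in order to dominate $D$. Giammarino and Qureshi (2025) give an analogous theorem for gradient constraints, again through an auxiliary lemma and a model lying between $D$ and $(1+\epsilon)D$. Kobanda et al. (2025) restate the QRL theorem and refer to the original proof. Yamada et al. (2026) recall the exact-recovery argument for unit costs. We know of no earlier proof of Theorem 2 that dispenses with the dominating model.

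**Approximate Linear Programming.** The closest precedent for our comparison is the analysis by de Farias and Van Roy (2003) of approximate linear programs for discounted MDPs. There, feasible functions lie below the optimal cost, so maximizing their mean minimizes a weighted $L_1$ error. A best uniform approximant, shifted to become feasible, then bounds that error. Our proof follows this pattern. In QRL the slack makes the shift unnecessary.

**Quasimetric Models.** Wang and Isola (2022) prove that Interval Quasimetric Embeddings uniformly approximate any continuous quasimetric on a compact space, to any accuracy. This is one way to meet (2), and our proofs do not rely on it.

## 5 Implications

The QRL guarantee follows from one comparison between the learned model and any accurate approximant of the optimal value. Two consequences follow.

**Only the Target Needs to be Representable.** A small or specialized model family enjoys the guarantee as soon as it approximates $D$. Universality is not required.

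**Slack is Paid per Step.** The error depends on the slack relative to a single transition's cost. If a finer time step makes transitions cheaper, $\epsilon$ must shrink in proportion to keep the same guarantee.

## References

de Farias, D. P. and Van Roy, B. The linear programming approach to approximate dynamic programming. *Operations Research*, 51(6):850–865, 2003.

Giammarino, V. and Qureshi, A. H. Goal reaching with Eikonal-constrained hierarchical quasimetric reinforcement learning. arXiv:2512.12046, 2025.

Kobanda, A., Radji, W., Petitbois, M., Maillard, O.-A., and Portelas, R. Offline goal-conditioned reinforcement learning with projective quasimetric planning. arXiv:2506.18847, 2025.

Wang, T. and Isola, P. Improved representation of asymmetrical distances with interval quasimetric embeddings. arXiv:2211.15120, 2022.

Wang, T., Torralba, A., Isola, P., and Zhang, A. Optimal goal-reaching reinforcement learning via quasimetric learning. In *International Conference on Machine Learning*, 2023. arXiv:2304.01203.

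Yamada, D., Pence, T., and Singh, V. Learning goal-reaching quasimetric geometry from finite-time reachability. arXiv:2610.00778, 2026.

## A Discussions and Generalizations

Nothing in this appendix is needed for the proofs in Appendix B.

**Inexact Optimization.** Optimality is used only through $\mathbb E[d^*]\ge\mathbb E[f]$. So Theorems 2 and 3 apply to any feasible model whose score is within $\eta$ of the supremum, with $\eta$ added to the mean gap and $\eta/\delta$ to the failure probability. In particular, the supremum need not be attained.

**The Constant $3/2$ is Optimal under (2).** Take three states $s,g_1,g_2$, with unit-cost transitions between all distinct states, and let $0<\epsilon<2/3$. Start at $s$, and choose the goal $g_1$ with probability $3\epsilon/2$ and $g_2$ otherwise.

Let $f=(1-\epsilon/2)D$. Let $d=(1+\epsilon)D$, except that $d(s,g_1)=\epsilon$. Then $d$ is a quasimetric, since any two-step route through three distinct states has a step of the maximal length $1+\epsilon$. Both models are feasible and have mean $1-\epsilon/2$, so $d$ solves (1) over $\mathcal F=\{f,d\}$. For every $\delta<1$ its failure probability is $3\epsilon/2$, which matches (3) as $\delta\uparrow1$.

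**The Constant $1$ for Richer Families.** Suppose some $f'\in\mathcal F$ is uniformly within $\epsilon/2$ of the quasimetric $D+\frac\epsilon2\mathbf 1_{s\ne g}$. Then $D\le f'\le D+\epsilon$, so $f'$ is feasible and $\mathbb E[d^*]\ge\mathbb E[D]$. The bound in (4) below becomes $\epsilon\,\mathbb E[D]$, as in the original proof.

**Two-Sided Error at Scale $1+\epsilon$.** If costs are at least $m>0$, the original scale can be kept by allowing errors of either sign. With $U=(1+\epsilon/m)D$, we have

$$|d^*-(1+\epsilon)D|\le(U-d^*)+(U-D)+\epsilon D.$$

By Theorem 3 and Markov's inequality, the left side exceeds $\delta$ with probability at most $\big(1+\frac5{2m}\big)\frac\epsilon\delta\,\mathbb E[D]$.

## B Proofs

### B.1 Theorems 1 and 2: Exact Recovery and Function Approximation

*Proof of Theorems 1 and 2.* We start with Theorem 2. On every transition, $d^*\le c+\epsilon\le(1+\epsilon)c$. Applying the triangle inequality along a path and taking the infimum over paths gives

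$$X\triangleq(1+\epsilon)D-d^*\ge0.$$

The model $f$ in (2) is feasible, since $f\le D+\epsilon/2\le c+\epsilon$ on every transition. Also $f\ge(1-\epsilon/2)D$, since $D\ge1$ when $s\ne g$ and both sides vanish when $s=g$. By the optimality of $d^*$,

$$\mathbb E[X]\le(1+\epsilon)\,\mathbb E[D]-\mathbb E[f]\le\tfrac32\,\epsilon\,\mathbb E[D]. \tag{4}$$

Markov's inequality $\mathbb P[X>\delta]\le\mathbb E[X]/\delta$ now gives (3).

For Theorem 1, take $\epsilon=0$ and $f=D$. The bounds on $d^*$ and $f$ then hold for all nonnegative costs, and (4) forces $X=0$ almost surely. ∎

### B.2 Theorem 3: Function Approximation with Arbitrary Costs

*Proof of Theorem 3.* For every path $\gamma$ from $s$ to $g$, feasibility and the triangle inequality give $d^*(s,g)\le c(\gamma)+\epsilon|\gamma|$. Hence $d^*\le D_\epsilon\le U$ almost surely.

As before, $f$ is feasible, since $f\le D+\epsilon/2\le c+\epsilon$ on every transition. A path between distinct states has at least one step, so $U-D\ge\epsilon\mathbf 1_{s\ne g}$ almost surely. By (2), almost surely

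$$f\ \ge\ D-\tfrac\epsilon2\mathbf 1_{s\ne g}\ \ge\ D-\tfrac12(U-D).$$

Therefore $\mathbb E[U-d^*]\le\mathbb E[U-f]\le\frac32\,\mathbb E[U-D]$. Markov's inequality applied to $U-d^*$ finishes the proof. ∎

### B.3 Corollary 4: Range of Validity

*Proof of Corollary 4.* If $D_\epsilon\le(1+\epsilon)D$ almost surely, apply Theorem 3 with $U=(1+\epsilon)D$.

Otherwise, let $q=\mathbb P[D_\epsilon>(1+\epsilon)D]>0$. The function $D_\epsilon$ is a quasimetric, by concatenation of paths. It is feasible, because a transition is a one-step path. It dominates every feasible quasimetric, by the first step of B.2. So $d^*=D_\epsilon$ solves (1) over $\mathfrak{Qmet}(\mathcal S)$, a family that satisfies (2) with $f=D$.

For this solution, the left side of (3) is at most $1-q$ for every $\delta$. The right side tends to $1$ as $\delta\to\infty$, whatever constant replaces $3/2$. ∎
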